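# A Randomized Capacity Scaling Algorithm for Minimum Cost Submodular Flow with Fewer Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for minimum cost submodular flow on $n$ nodes that calls the exchange capacity oracle $O(n^2\log^5 n\log(nU))$ times. The costs are arbitrary rationals, while the capacities, the submodular function and a given initial base are integers bounded by $U$. A strongly polynomial version makes $O(n^3\log^7 n)$ calls for arbitrary rational data. The corresponding bounds of Fleischer, Iwata and McCormick are $O(n^4\log U)$ and $O(n^6\log n)$. We show that $\Omega(n^2)$ calls are necessary, so the first bound is optimal up to logarithmic factors when $U$ is polynomial in $n$. Both algorithms succeed with probability at least $1-1/n$. Their work outside the oracle is bounded by a polynomial in $n$ alone, of high degree. The main tool is an approximate separation procedure for base polytopes that, after preprocessing, needs a nearly linear number of exchange capacities.

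## 1 Introduction

Edmonds and Giles [5] defined submodular flows as a common generalization of network flows, polymatroid intersection, and several covering and orientation problems. Most algorithms see the submodular function only through an oracle for exchange capacities. One call is in general a submodular function minimization, so the number of calls is a natural measure of efficiency. We write $n$ for the number of nodes, $h$ for the time of one call, and $C$ and $U$ for bounds on the costs and capacities when these are integers.

The cost scaling method of Cunningham and Frank [3], as implemented by Iwata, McCormick and Shigeno [16], takes $O(n^4h\log C)$ time. Iwata [15] introduced capacity scaling for the problem, and Fleischer, Iwata and McCormick [7] brought its time down to $O(n^4h\log U)$. Strongly polynomial algorithms go back to Frank and Tardos [8]. The best published bound that we know is $O(n^6h\log n)$, attained in [7] and also by combining [11] with [16]. Feasibility alone can be decided in $O(n^3h)$ time [12].

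Later work has mostly used the evaluation oracle. The cutting plane algorithm of Lee, Sidford and Wong [20] runs the greedy algorithm about $n\log(nCU)$ times. Simulating each run by Lemma 2.1 gives about $n^3\log(nCU)$ exchange capacity calls.

In this paper we obtain the running time

$$O\big(n^2h\log^5 n\,\min\{\log(nU),\ n\log^2 n\}\big)+n^{O(1)}.$$

We assume rational data and one given base. The term $\log(nU)$ applies when the capacities, the function and that base are integral (Theorem 5.6), and the other term applies always (Theorem 6.3). Compared with [7], the number of calls falls by factors of about $n^2$ and $n^3$, respectively. Theorem 7.1 shows that $\Omega(n^2)$ calls are needed even when $C=U=1$.

There are two qualifications. First, the algorithms fail with probability at most $1/n$, and a failed run may call the oracle at a point that is not a base. Second, the additive polynomial has high degree, since we solve linear programs and sample from convex bodies. The total time therefore improves only when $h$ is large.

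The algorithm has three ingredients. The first is a separation procedure (Section 4). Lee, Sidford and Vempala [19] obtain separation from a nearly linear number of membership queries, but an exchange oracle cannot be queried outside the polyhedron. We instead approach the target point from inside and query random pairs of nodes along the way. A constraint that is about to be violated then shows up as a small exchange capacity. The starting point is built from repeated Dilworth truncations [9], computed in the manner of a pebble game [18].

The second is a scaling phase that makes $O(n\log n)$ separation calls whatever the costs (Section 5). It is a center of gravity method [2, 14]. It uses the relaxation arcs of [7, 15], the arc fixing idea of Tardos [23] as extended in [11], and a random perturbation of the kind analyzed by Beier and Vöcking [1]. All cuts are kept when an arc is fixed. Ene and Nguyen [6] similarly avoid restarts in submodular function minimization.

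The third is a way to finish in $O(n\log n)$ phases (Section 6). As in [7], a large exchange capacity reveals an inequality between optimal prices. We make each such inequality either merge nodes or remove a constant fraction of the remaining orders of the nodes. This uses the centroid of the order polytope, following Kahn and Linial [17].

## 2 Preliminaries on Submodular Functions

Facts about base polyhedra and submodular flows that are stated without proof can be found in [10].

### 2.1 Base Polyhedra

Let $|V|=n$, let $\mathcal D\subseteq 2^V$ be a distributive lattice containing $\emptyset$ and $V$, and let $f$ be submodular on $\mathcal D$ with $f(\emptyset)=0$. The *slack* of $X$ at a vector $x$ is $s_x(X)=f(X)-x(X)$. A *base* is a vector with $s_x\ge0$ and $s_x(V)=0$, and $B=\mathrm B(f)$ is the set of bases. If $B$ is bounded, then $\mathcal D=2^V$ and we call $B$ a *base polytope*.

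A set of slack zero is *tight*. At a base, both $X\cap Y$ and $X\cup Y$ have slack at most $s_x(X)+s_x(Y)$.

For $p\in\mathbf R^V$, let $\emptyset=L_0\subset\dots\subset L_k=V$ be the *level sets* $\{v\mid p(v)\ge\alpha\}$. A base is *$p$-maximum* if it maximizes $p^\top x$ over $B$.

- **(B1)** The $p$-maximum bases are those at which all level sets are tight. They form $\mathrm B(f_p)$, where $f_p(X)=\sum_i[f((X\cap L_i)\cup L_{i-1})-f(L_{i-1})]$. This face is a product of base polyhedra on the sets $L_i-L_{i-1}$.
- **(B2)** If $s_x(V)=0$ and $s_x\ge-\alpha$, then some base lies within $\ell_1$ distance $2\alpha$ of $x$.
- **(B3)** Both $-B$ and any nonempty intersection of $B$ with a box are base polyhedra.

For a partition $\mathcal K$ of $V$, put $\|x\|_{\mathcal K}=\sum_{K\in\mathcal K}|x(K)|$. A set *splits* a class $K$ if it contains some but not all of $K$.

### 2.2 Exchange Capacity

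Let $\chi_v$ be the unit vector of $v$. To *move $\alpha$ from $w$ to $v$* is to add $\alpha(\chi_v-\chi_w)$. The largest amount that can be moved at a base $x$ without leaving $B$ is the *exchange capacity*

$$\sigma(x,v,w)=\min\{s_x(X)\mid v\in X,\ w\notin X\}.$$

A move of this amount is *saturating*. The oracle returns $\sigma(x,v,w)$ when $x$ is a base. One call also gives an exchange capacity of either polyhedron in (B3).

The smallest tight set containing $v$ is $\{v\}\cup\{w\mid\sigma(x,v,w)>0\}$, so $n-1$ calls find it. A tight set containing $v$ stays tight under moves to $v$. Writing $X$ as a union of intersections shows that

$$\sigma(x,v,w)\le\alpha\ \text{ for all } v\in X,\ w\notin X\quad\Longrightarrow\quad X\in\mathcal D\ \text{ and }\ s_x(X)\le n^2\alpha/4. \tag{1}$$

The *greedy base* of an order of $V$ is the base at which all initial segments are tight. The next lemma is well known.

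**Lemma 2.1** *Given a point of a base polytope, the greedy base of any order can be found with $O(n^2)$ calls. It can be updated after an adjacent transposition with one call.*

*Proof.* Take each $v$ in order and make a saturating move to $v$ from each later node. Earlier segments are unaffected. The smallest tight set containing $v$ now avoids all later nodes, so its union with the preceding segment is the next segment, which is therefore tight.

Now let $w,v$ directly follow the segment $L$. After a saturating move from $w$ to $v$, some tight $X$ contains $v$ but not $w$. Hence $(X\cup L)\cap(L\cup\{v,w\})=L\cup\{v\}$ is tight. ∎

### 2.3 Linear Programs and Centroids

Linear programs with matrix entries in $\{0,\pm1\}$, and their duals, can be solved in strongly polynomial time [24].

Call $z$ a *center* of a convex body $Q$ if every closed halfspace containing $z$ contains at least a third of the volume of $Q$. A convex subset of $Q$ that misses a center has at most two thirds of the volume. The following combines Grünbaum's theorem [14] with rounding [13], sampling [4], and the analysis of sample averages in [2].

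**Theorem 2.2** *Let $Q\subseteq\mathbf R^d$ be a convex body given by a separation oracle. Suppose that $Q$ lies in a given ball of radius $R$ and contains some ball of radius $r$. Then a center can be found with probability at least $1-\beta$, in time polynomial in $d$, $\log(R/r)$ and $1/\beta$.* ∎

## 3 The Submodular Flow Problem

Let $G=(V,A)$ have bounds $l\le u$, possibly infinite, and costs $c$, and let $f(V)=0$. Write $\partial\varphi(v)$ for the net flow out of $v$. The problem is to minimize $c^\top\varphi$ subject to $l\le\varphi\le u$ and $\partial\varphi\in B$.

All data are rational, and we may take $n\ge10$. The input has no parallel arcs, and our additions will keep the number of arcs at most $2n^2$. Hence $\|\partial\varphi\|_1\le4n^2\|\varphi\|_\infty$.

### 3.1 Optimality and Proximity

For prices $p$ and an arc $a=(v,w)$, put $c_p(a)=c(a)+p(v)-p(w)$. Then $c^\top\varphi=c_p^\top\varphi-p^\top\partial\varphi$.

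**Theorem 3.1** ([5, 10]) *A submodular flow $\varphi$ is optimal if and only if some $p$ satisfies:*

⟨a⟩ *$c_p(a)>0$ implies $\varphi(a)=l(a)$, and $c_p(a)<0$ implies $\varphi(a)=u(a)$;*

⟨b⟩ *$\partial\varphi$ is a $p$-maximum base.*

*Such $p$ are the optimal dual solutions, and each satisfies ⟨a⟩ and ⟨b⟩ with every optimal flow. If $l,u,f$ are integral and an optimal flow exists, then an integral one exists.* ∎

The *residual graph* of $\varphi$ has the usual forward and backward arcs. It also has an arc $(w,v)$ of cost zero and capacity $\sigma(\partial\varphi,v,w)$ for each ordered pair. A submodular flow is optimal exactly when the arcs of positive capacity contain no negative cycle.

**Lemma 3.2** ([7, Section 4 and proof of Lemma 6.1]) *Suppose the instance is feasible, $\varphi$ obeys the bounds and ⟨a⟩, and $y$ is a $p$-maximum base. Then some optimal flow $\varphi^*$ has $\|\varphi^*-\varphi\|_\infty\le\|y-\partial\varphi\|_1/2$.*

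*Proof.* Run the successive shortest path algorithm from $(\varphi,y,p)$. It is finite for rational data. Augmenting by $\alpha$ changes each arc by at most $\alpha$ and lowers $\|y-\partial\varphi\|_1$ by $2\alpha$. ∎

Call $(\varphi,p)$ *$\delta$-optimal* if three conditions hold:

- $\varphi$ is within $\ell_\infty$ distance $\delta$ of some $\varphi'$ that obeys the bounds and ⟨a⟩;
- every slack at $\partial\varphi$ is at least $-\delta$;
- every level set of $p$ lies in $\mathcal D$ and has slack at most $\delta$ at $\partial\varphi$.

**Lemma 3.3** *If the instance is feasible and $(\varphi,p)$ is $\delta$-optimal, then some optimal flow $\varphi^*$ has $\|\varphi^*-\varphi\|_\infty\le3n^2\delta$ and $\|\partial\varphi^*-\partial\varphi\|_1\le12n^4\delta$.*

*Proof.* The $i$th term of $f_p(X)$ is at least $\partial\varphi(X\cap(L_i-L_{i-1}))-2\delta$. Hence $\partial\varphi(X)\le f_p(X)+2n\delta$. By (B2), some $p$-maximum base $y$ has $\|y-\partial\varphi\|_1\le4n\delta$, so $\|y-\partial\varphi'\|_1\le(4n+4n^2)\delta$. Apply Lemma 3.2 to $\varphi'$ and $y$. ∎

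**Lemma 3.4** *For bases $x,x'$ and a partition $\mathcal K$, some base $x''$ has the same class sums as $x'$ and satisfies $\|x''-x\|_1\le n\|x-x'\|_{\mathcal K}$.*

*Proof.* Consider the function $f-x'$ and a network consisting of one path through each class, with zero costs and no bounds. The zero flow is feasible. Choose $\varphi$ whose boundary agrees with $x-x'$ except at one node per class. Then $\|x-x'-\partial\varphi\|_1=\|x-x'\|_{\mathcal K}$. Apply Lemma 3.2 with $p=0$ and $y=x-x'$, and take $x''=x'+\partial\varphi^*$. ∎

### 3.2 Estimating the Distance to Optimality

We add a directed cycle through all nodes, with bounds $[0,\infty)$ and cost $1+\sum_a|c(a)|$ on each arc. Every base is now the boundary of a flow within the bounds.

If the residual arcs of infinite capacity contain a negative cycle, the input has no optimal solution. This is checked with $O(n^2)$ calls at the given base. Otherwise the enlarged instance has an optimal flow, and any such flow avoids the new arcs exactly when the input is feasible. We work with the enlarged instance from now on.

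An *optimal base* is the boundary of an optimal flow. Let $\Delta(y)$ be the $\ell_1$ distance from a base $y$ to the set of optimal bases.

Procedure Estimate$(y)$ finds a basic minimum cost flow $\varphi$ with boundary $y$ and builds its residual graph with $O(n^2)$ calls. It finds the least $\lambda\ge0$ such that the arcs of capacity greater than $\lambda$ contain no negative cycle. It returns $\varphi$, $\lambda$, and prices $p$ that give those arcs nonnegative reduced costs.

**Lemma 3.5** *We have $\lambda\le\Delta(y)\le12n^6\lambda$, and some optimal flow is within $\ell_\infty$ distance $3n^4\lambda$ of $\varphi$. If $\lambda=0$, then $p$ is optimal.*

*Proof.* Arcs of negative reduced cost have capacity at most $\lambda$. By (1), the pair $(\varphi,p)$ is $n^2\lambda$-optimal. This gives the last claim, and Lemma 3.3 gives the upper bounds.

For the lower bound, let $x^*$ be an optimal base nearest to $y$. Apply Lemma 3.2 to the ordinary flow problem with boundary $x^*$. It gives an optimal flow within $\Delta(y)/2$ of $\varphi$. Exchange capacities at $y$ and $x^*$ also differ by at most $\Delta(y)/2$. So every arc of capacity greater than $\Delta(y)/2$ has positive capacity at an optimal flow, and these arcs contain no negative cycle. ∎

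## 4 A Separation Procedure

Throughout this section $B$ is a base polytope of $\ell_1$ diameter at most 1, and one base is known.

### 4.1 Finding a Well-Connected Base

We first find a base whose exchange capacities are large compared with the widths of $B$.

**Lemma 4.1** *Let $\mathrm B(g)$ be a base polytope on $W$ with a known point, and let $\tau>0$. With $O(|W|^2)$ calls we can find a partition $W_1,\dots,W_k$ of $W$ and a point of the face $F$ on which all $L_i=W_1\cup\dots\cup W_i$ are tight, such that:*

(i) *every base is within $\ell_1$ distance $2(k-1)\tau$ of $F$;*

(ii) *for any $r\in W_i$, another $O(|W|)$ calls give a base $x$ with $\sigma(x,v,r)\ge\tau$ for all $v\in W_i-\{r\}$.*

*Proof.* We keep a base $x$ and a vector $q\ge0$, initially $q\equiv\tau$, such that

$$e(X):=s_x(X)+q(X)\ge\tau\qquad\text{for all nonempty }X\subseteq W. \tag{2}$$

The function $e$ is submodular. Call $X$ *critical* if $e(X)=\tau$. By (2), the union of two intersecting critical sets is critical.

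To *gather at $v$*, take each $w\ne v$ in turn and move $\min\{q(w),\sigma(x,v,w)\}$ from $w$ to $v$ in both $x$ and $q$. This leaves $e$ unchanged. Afterwards, the smallest tight set $T_v$ containing $v$ avoids every $w\neq v$ with $q(w)>0$. Hence $q(v)=e(T_v)\ge\tau$.

For each $v$ in turn, gather at $v$, record $T_v$, and lower $q(v)$ to $\tau$. This preserves (2) and makes $T_v$ critical. Since $e$ never increases, $T_v$ stays critical. Let $W_1,\dots,W_k$ be the connected components of the hypergraph $\{T_v\}$. Each is critical, so

$$\sum_i g(W_i)-g(W)=\sum_i e(W_i)-e(W)\le(k-1)\tau.$$

Lemma 2.1 supplies a point of $F$.

For (i), put $g_i(Y)=g(Y\cup L_{i-1})-g(L_{i-1})$ for $Y\subseteq W_i$. Submodularity gives $g(Y)-g_i(Y)\le g(W_i)-g_i(W_i)$, and $\sum_ig_i(W_i)=g(W)$. So every base $z$ satisfies

$$z(X)\le\sum_ig(X\cap W_i)\le\sum_ig_i(X\cap W_i)+(k-1)\tau.$$

Now (i) follows from (B1) and (B2).

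For (ii), gather at $r$, starting from the final pair $(x,q)$. Then $q(r)\ge\tau=e(W_i)$, so $W_i$ is tight and $q$ vanishes on $W_i-\{r\}$. If $X$ meets $W_i$ and avoids $r$, then $s_x(X)\ge s_x(X\cap W_i)=e(X\cap W_i)\ge\tau$. ∎

**Lemma 4.2** *For any $\tau>0$, we can use $O(n^2)$ calls to find a partition $\mathcal K$ and $O(\log n)$ bases such that:*

(i) *every set that splits a class has slack at least $\tau$ at one of these bases;*

(ii) *$\|x-x'\|_{\mathcal K}\le4n\tau$ for all $x,x'\in B$.*

*Proof.* We keep a partition of $V$ into blocks and a face of $B$ that is a product of base polytopes on the blocks. The face consists of all bases with certain prescribed block sums. Exchange capacities within a factor are therefore those of $B$. Initially $V$ is the only block and is *open*. Singleton blocks are always *closed*.

A round treats each open block $W$ as follows. Apply Lemma 4.1 to its factor and pass to the resulting face. Then apply Lemma 4.1 to the negative of each new factor, and again pass to the faces. If one resulting block $K$ has more than $|W|/2$ nodes, close it and choose $r\in K$. The other blocks with at least two nodes stay open.

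For the closed block $K$, part (ii) of the two applications gives points $x'$ and $x''$ with $\sigma(x',v,r)\ge\tau$ and $\sigma(x'',r,v)\ge\tau$ for all $v\in K-\{r\}$. The face is a product, so these points combine over all $W$ into two bases per round. A set that splits $K$ has slack at least $\tau$ at the first base if it avoids $r$, and at the second if it contains $r$.

Open blocks at least halve in each round. Thus there are $O(\log n)$ rounds and $O(\sum_in^2/2^i)$ calls. Let $\mathcal K$ be the final partition. Each division into $k$ parts adds $k-1$ blocks, so by Lemma 4.1(i) every base is within $2n\tau$ of the final face. All points of that face have the same class sums, which proves (ii). ∎

Fix an integer $J\ge1$ and apply Lemma 4.2 with $\tau=2^{-j}$ for $j=1,\dots,J$. Let $x_0$ be the average of all $H=O(J\log n)$ bases found. Let $\mathcal K_j$ be the finest common coarsening of the first $j$ partitions, with $\mathcal K_0$ the partition into singletons. Put $\rho_j=2^{-j}/H$. Then

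$$s_{x_0}(X)\ge\rho_j\quad\text{if } X \text{ splits a class of } \mathcal K_j, \tag{3}$$

$$\|z-x_0\|_{\mathcal K_j}\le4n\,2^{-j}\quad\text{for } 0\le j\le J, \tag{4}$$

where (4) holds for all $z\in B$. Let $S$ be the affine space $\{z\mid\|z-x_0\|_{\mathcal K_J}=0\}$, and let $P_0$ be the set of $z\in S$ that satisfy (4). Thus $B\cap S\subseteq P_0$.

### 4.2 Walking Along a Segment

Given $z\in P_0$, we decompose $d=z-x_0$ into moves, starting with $d$ as the remainder. Stage $j=1,\dots,J$ repeatedly finds nodes $v,w$ in one class of $\mathcal K_j$, with positive remainder at $v$ and negative remainder at $w$. It subtracts $\psi_e(\chi_v-\chi_w)$, where $\psi_e$ is the smaller of the two absolute values. It records the pair $e=(v,w)$ with $\rho_e=\rho_j$.

Each step zeroes a coordinate, so there are at most $n$ pairs. The final remainder is zero because $z\in S$.

When stage $j$ begins, the remainder has one sign on each class of $\mathcal K_{j-1}$, and it has the same sums as $d$ on these classes. By (4) its $\ell_1$ norm is at most $8n2^{-j}$. Hence

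$$\sum_e\psi_e/\rho_e\le4nHJ.$$

List each pair $\lceil\psi_e/\rho_e\rceil$ times. Pad the list with blanks to a length $\Lambda=O(nHJ)$ that is a power of two. For $0<\epsilon,\beta<1/2$, put

$$\zeta=\frac1{\Lambda\lceil1+\ln(1/\beta)\rceil},\qquad\theta_i=(1-\zeta)^i,\qquad z_i=z-\theta_id.$$

Let $N$ be the least integer with $4n\theta_N\le\epsilon$.

> **Test$(z)$**
>
> 1. For $i=0,\dots,N-1$, draw a list entry uniformly at random. If it is a pair $e=(v,w)$, compute $\alpha=\sigma(z_i,v,w)$. If $\alpha<\theta_i\rho_e$, stop and return the smallest set $X\ni v$ that is tight at $z_i+\alpha(\chi_v-\chi_w)$, with the value $f(X)=z_i(X)+\alpha$.
> 2. Return $z_N$.

*Figure 1: The separation procedure.*

**Theorem 4.3** *Let $z\in P_0$. With probability at least $1-\beta$, Test calls the oracle only at bases and returns either a base within $\ell_1$ distance $\epsilon$ of $z$ or a set $X$ with $z(X)>f(X)$. It makes $O(nHJ\log(1/\beta)\log(n/\epsilon))$ calls.*

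*Proof.* There are at most $N+n$ calls, and $\|z_N-z\|_1\le4n\theta_N\le\epsilon$.

Suppose that a set $X$ is returned at a base $z_i$. It contains $v$ but not $w$, so (3) gives

$$\theta_is_{x_0}(X)+(1-\theta_i)s_z(X)=\alpha<\theta_i\rho_e\le\theta_is_{x_0}(X).$$

Hence $s_z(X)<0$.

It remains to bound the probability of reaching a point outside $B$. Let $z_k$ be the first such point, and fix a set $X$ violated there. Neither depends on the draws. Since $z_0=x_0$ is a base, $d(X)>0$. For $i<k$,

$$s_{z_i}(X)<(\theta_i-\theta_k)\,d(X)\le(k-i)\,\zeta\theta_i\,d(X). \tag{5}$$

Consider a pair $e=(v,w)$ with $v\in X$ and $w\notin X$, and put $k_e=\rho_e/(\zeta d(X))$. From (3) and the case $i=0$ of (5) we get $k_e<k$. By (5), drawing $e$ stops the procedure at any step with $1\le k-i\le k_e$. There are $\lfloor k_e\rfloor$ such steps, and at each of them $e$ is drawn with probability at least $\psi_e/(\rho_e\Lambda)$.

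The amounts $\psi_e$ of these pairs sum to at least $d(X)$. The stopping probabilities of steps $0,\dots,k-1$ therefore sum to at least

$$\sum_e\frac{\psi_e}{\rho_e\Lambda}(k_e-1)\ \ge\ \frac1{\zeta\Lambda}-1\ \ge\ \ln(1/\beta).$$

The draws are independent, so $z_k$ is reached with probability at most $\beta$. ∎

## 5 A Capacity Scaling Algorithm

A scaling phase starts from a base $y$ for which Estimate returns $\lambda>0$. It produces a base $y'$ with $\Delta(y')\le\lambda/n^5$.

Our algorithms will run $O(n\log n)$ phases, each with $O(n\log n)$ randomized steps. We let each step fail with probability $\beta=n^{-O(1)}$, small enough that the total is at most $1/n$. The analysis assumes that no step fails.

### 5.1 Algorithm Overview

Measure flow in units of $n^{10}\lambda$. Then $\Delta(y)\le12n^{-4}$, and the goal is $\Delta(y')\le n^{-15}$. Replace $B$ by its intersection with the box of radius $1/(2n)$ around $y$, and change $f$ accordingly. The new $B$ contains an optimal base and has $\ell_1$ diameter at most 1.

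Let $M$ be the least power of two that is at least $4n^2/\beta$, and put

$$\eta=n^{-23},\qquad\kappa=\eta/M,\qquad\epsilon=\kappa/(20n^8),\qquad J=\lceil\log_2(8n^2/\epsilon)\rceil=O(\log n).$$

Compute $x_0$, $S$ and $P_0$ as in Section 4.

Join each unordered pair of nodes by a *relaxation arc* with cost zero and both bounds zero. Then move every finite bound of every arc outward by an independent uniform element of $\{\kappa,2\kappa,\dots,\eta\}$. Through Lemma 5.4, "optimal" refers to this perturbed instance, and OPT is its value.

The phase maintains the following:

- a set of arcs *fixed* at a bound that every optimal flow attains, the other arcs being *free*;
- a polytope $P\supseteq B\cap S$, initially $P_0$;
- a number $t\ge\mathrm{OPT}$, initially $+\infty$.

The fixed relaxation arcs order the nodes. By strict complementarity [21, Section 7.9], some optimal price vector $p^*$ has nonzero reduced cost on every arc that all optimal flows hold at the same bound. A fixed relaxation arc thus gives a known strict inequality between the values of $p^*$ at its ends. We close these inequalities transitively. Each implied inequality determines the optimal flow on another relaxation arc by ⟨a⟩, and we fix that arc too.

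The free relaxation arcs then form the incomparability graph of a partial order. Call its connected components *clusters*. A node outside a cluster cannot lie between two incomparable nodes, so it lies above the whole cluster or below the whole cluster. Hence the clusters are totally ordered.

The unions $L_i$ of initial clusters are level sets of $p^*$, so they are tight for every optimal flow. To know the values $f(L_i)$, we keep the greedy base of an order that lists the clusters in sequence. When a cluster divides, we reorder it stably by adjacent transpositions. No pair is transposed twice, so this takes $O(n^2)$ calls in the whole phase.

Now consider pairs $(\varphi,z)$ such that

$$\varphi\text{ obeys the bounds and fixed values},\quad\partial\varphi(L_i)=f(L_i)\ \ \forall i,\quad z\in P,\quad\|\partial\varphi-z\|_1\le\epsilon. \tag{6}$$

Let $\Gamma(z)$ be the least cost of a flow $\varphi$ satisfying (6), or $+\infty$ if there is none. This function is convex, and it can only increase as the phase proceeds. Define

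$$Q=\{z\mid\Gamma(z)<\infty,\ \Gamma(z)\le t\},\qquad\nu=\min_p\ \max_{a\text{ free}}|c_p(a)|,$$

with $\nu=0$ if no arc is free. Each of $\Gamma(z)$, $\min\Gamma$ and $\nu$ is the value of a linear program with a $\{0,\pm1\}$ matrix, and needs no oracle calls.

> **Refine$(y)$**
>
> Set up the perturbed instance, and repeat:
>
> 1. Find a center $z$ of $Q$ within $S$, and run Test$(z)$.
> 2. If it returns a set $X$, add the inequality for $X$ to $P$ and go to Step 1. Otherwise let $y'$ be the base it returns.
> 3. While $\Gamma(z)\le\min\Gamma+\kappa\nu/2$: if $\nu=0$, return $y'$; otherwise fix an arc by Lemma 5.3, and update the clusters, $\Gamma$ and $\nu$.
> 4. Set $t:=\min\{t,\ \Gamma(z)+n^7\epsilon\nu\}$.

*Figure 2: One scaling phase.*

By (4) and Lemma 3.4, for every optimal flow $\varphi^*$ there is a point $z^*$ with

$$z^*\in B\cap S,\qquad\|z^*-\partial\varphi^*\|_1\le4n^22^{-J}\le\epsilon/2. \tag{7}$$

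In particular $(\varphi^*,z^*)$ satisfies (6).

### 5.2 Fixing Arcs

**Lemma 5.1** *With probability at least $1-\beta$, the following holds for every finite bound. If all optimal flows are at distance less than $\kappa$ from the bound, then all of them attain it.*

*Proof.* Consider the upper bound $\tilde u$ of an arc $a$, and fix the other random choices. Let $\mu$ be the infimum of $\varphi(a)$ over the optimal flows when $\tilde u$ takes its largest possible value.

Suppose that, for the actual $\tilde u$, some optimal flow has $\varphi(a)<\tilde u$. By convexity it stays optimal when the bound is raised. The actual optimal flows are then exactly the optimal flows of the raised instance that satisfy $\varphi(a)\le\tilde u$, so their infimum is also $\mu$.

The claim can therefore fail only if $0<\tilde u-\mu<\kappa$, which holds for at most one of the $M$ values. Lower bounds are symmetric, and there are at most $4n^2$ bounds. ∎

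**Lemma 5.2** *Let $(\varphi,z)$ satisfy (6), with $z$ within $\ell_1$ distance $\epsilon$ of a base. Then some submodular flow $\varphi'$ has*

$$\|\partial\varphi'-\partial\varphi\|_1\le12n^4\epsilon,\qquad c^\top\varphi'\le c^\top\varphi+n^7\epsilon\nu.$$

*If $\nu=0$, then $\varphi'$ is optimal.*

*Proof.* Form an auxiliary instance in which the fixed arcs are frozen at their values. Choose prices $p'$ whose level sets are the $L_i$, and use the cost function whose reduced costs under $p'$ are zero. The optimal flows of this instance are the submodular flows that have the fixed values and make every $L_i$ tight. Such flows exist, by our invariants.

Every slack at $\partial\varphi$ is at least $-\epsilon$, so $(\varphi,p')$ is $\epsilon$-optimal in the auxiliary instance. Lemma 3.3 gives such a flow $\varphi'$ with $\|\varphi'-\varphi\|_\infty\le3n^2\epsilon$ and the stated bound on the boundaries.

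Let $p$ attain $\nu$, and put $\xi=\varphi'-\varphi$. The flow $\xi$ vanishes on fixed arcs, and $\partial\xi$ sums to zero on each cluster. A cluster is connected by free arcs of cost zero, so $p$ varies by at most $n\nu$ on it. Hence

$$c^\top\xi=c_p^\top\xi-p^\top\partial\xi\le6n^4\epsilon\nu+12n^5\epsilon\nu\le n^7\epsilon\nu.$$

If $\nu=0$, the same identity shows that all flows with the fixed values and with every $L_i$ tight have equal cost. The optimal flows are among them. ∎

**Lemma 5.3** *If $\nu>0$ and $\mathrm{OPT}<\min\Gamma+\kappa\nu$, then we can fix a free arc without calling the oracle.*

*Proof.* Minimize $c^\top\varphi$ subject to (6), treating $x=\partial\varphi$ as a separate variable. Let $\hat\varphi$ be a solution, and let $p$ be optimal multipliers for the equations $x=\partial\varphi$. Then $\hat\varphi$ minimizes $c_p^\top\varphi$ subject to the bounds and fixed values. Also $\partial\hat\varphi$ maximizes $p^\top x$ subject to the remaining constraints.

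By (7), every optimal $\varphi^*$ therefore satisfies

$$\kappa\nu>c^\top(\varphi^*-\hat\varphi)\ge\sum_ac_p(a)\,(\varphi^*(a)-\hat\varphi(a)),$$

and each term of the sum is nonnegative. By the definition of $\nu$, some free arc has $|c_p(a)|\ge\nu$. On this arc $\hat\varphi(a)$ equals a bound, and $|\varphi^*(a)-\hat\varphi(a)|<\kappa$ for every optimal $\varphi^*$. Lemma 5.1 allows us to fix it. ∎

In Steps 3 and 4, Lemma 5.2 gives $\mathrm{OPT}\le\Gamma(z)+n^7\epsilon\nu$. Since $n^7\epsilon<\kappa/2$, Lemma 5.3 applies in Step 3, and Step 4 preserves $t\ge\mathrm{OPT}$. Each arc is fixed at most once, so Step 3 terminates.

### 5.3 Counting the Oracle Calls

**Lemma 5.4** *Refine runs Test $O(n\log n)$ times.*

*Proof.* All balls and volumes are taken within $S$. By (4), $Q$ lies in the $\ell_1$ ball of radius $4n$ about $x_0$.

By (3), the ball $Z$ of radius $\rho_J$ about $x_0$ lies in $B$. With $z^*$ as in (7), the ball $(1-\epsilon/2)z^*+(\epsilon/2)Z$ lies in $B\cap S$ and within distance $\epsilon$ of $\partial\varphi^*$. On this ball $\Gamma\le\mathrm{OPT}\le t$. So $Q$ always contains a ball of radius $n^{-O(1)}$.

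It now suffices to show that an iteration that does not return replaces $Q$ by a set $Q'\subseteq Q$ with at most $3/4$ of its volume. If $z\notin Q'$, this holds because $z$ is a center.

Otherwise the iteration reached Step 4. Take the current $\Gamma$ and $\nu$, and put $g=\Gamma(z)-\min\Gamma$. Then $g>\kappa\nu/2$, so $n^7\epsilon\nu<g/(10n)$. Hence $\Gamma<\min\Gamma+(1+\frac1{10n})g$ on $Q'$.

Shrink $Q'$ toward a minimizer of $\Gamma$ by the factor $1+\frac1{10n}$. By convexity the image lies in $\{z'\mid\Gamma(z')<\Gamma(z)\}$, which is a convex subset of $Q$ that misses $z$. Therefore

$$\operatorname{vol}Q'\le\Big(1+\frac1{10n}\Big)^n\cdot\frac23\operatorname{vol}Q\le\frac34\operatorname{vol}Q.$$

If $S$ is a single point, the same argument shows that the first iteration returns. ∎

**Theorem 5.5** *Refine returns a base $y'$ with $\Delta(y')\le\lambda/n^5$. It uses $O(n^2\log^6n)$ calls and $n^{O(1)}$ other operations.*

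*Proof.* At the return, $\nu=0$ and $\Gamma(z)<\infty$. By Lemma 5.2, some optimal flow $\varphi'$ of the perturbed instance has $\|\partial\varphi'-y'\|_1\le(12n^4+2)\epsilon$.

Deleting the relaxation arcs changes $\partial\varphi'$ by at most $n^2\eta$ in $\ell_1$ norm. The remaining flow, with an optimal price vector of the perturbed instance, is $n^2\eta$-optimal for the unperturbed instance on the boxed $B$. The optimal bases of that instance are optimal without the box. So Lemma 3.3 gives

$$\Delta(y')\le12n^6\eta+n^2\eta+(12n^4+2)\epsilon\le n^8\eta=n^{-15}.$$

Finding $x_0$ takes $O(n^2\log n)$ calls, and the clusters take $O(n^2)$. Each of the $O(n\log n)$ tests takes $O(n\log^5n)$ calls by Theorem 4.3.

To find a center, use Theorem 2.2 in coordinates on $S$ obtained by dropping one node from each class of $\mathcal K_J$. The proof of Lemma 5.4 supplies the two radii. The dual of the linear program for $\Gamma$ supplies separating hyperplanes. Only $n^{O(1)}$ leading bits of their normalized coefficients are needed, and these are found by comparisons. Thus the number of operations depends only on $n$. ∎

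The numbers also stay small. In the original units, every query point and the output $y'$ are formed from $y$, $\lambda$ and values of $f$ by sums, differences, and rational multipliers of $n^{O(1)}$ bits. A phase multiplies the common denominator of these quantities by an integer of $n^{O(1)}$ bits. Solutions of the linear programs enter only through $t$, the choice of center and the choice of arcs. Hence all numbers have polynomial size.

Repeating the phase gives our first main result. The parameter $U$ below is at most $n$ times that of [7] when the initial base is found by the greedy algorithm, as it is there.

**Theorem 5.6** *Suppose that $l$, $u$, $f$ and the given base are integral, with finite values at most $U$ in absolute value, and that $c$ is rational. With probability at least $1-1/n$, the algorithm calls the oracle only at bases and finds a minimum cost submodular flow or correctly reports that none exists. It uses $O(n^2\log^5n\log(nU))$ calls and $n^{O(1)}$ other operations.*

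*Proof.* We may assume $\log U\le n\log^2n$, since otherwise Theorem 6.3 gives the bound.

Take optimal prices $p$ and a flow obeying the bounds and ⟨a⟩ with entries in $[-U,U]$. This pair is $3n^2U$-optimal, so some optimal flow has entries at most $10n^4U$ in absolute value. Replace the infinite bounds of the input arcs by $\pm10n^4U$.

Scale $c$ to be integral, number all arcs $a_1,\dots,a_m$, and replace $c(a_i)$ by $2^mc(a_i)+2^{i-1}$. Negative residual cycles remain negative, so an optimal flow for the new costs is optimal for the old ones. No signed sum of the new costs over a nonempty set of arcs is zero.

The optimal flow is now unique. Indeed, let $p$ be optimal prices for the new costs and contract each set on which $p$ is constant. By Theorem 3.1, the difference of two optimal flows becomes a circulation on arcs of reduced cost zero. If it were nonzero, its support would contain a cycle or loop whose signed cost is zero. The unique optimal flow is integral by Theorem 3.1.

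The bound on optimal flows, applied to the new instance, shows that initially $\Delta(y)\le n^{O(1)}U$. Alternate Estimate and Refine until $\lambda<1/(6n^4)$. Each phase divides $\lambda$ by at least $n^5$, so there are $O(\log(nU)/\log n)$ phases. By Lemma 3.5, rounding the flow from the last Estimate to the nearest integers gives the optimal flow. ∎

## 6 A Strongly Polynomial Algorithm

Run Estimate at the given base, stopping if $\lambda=0$. Otherwise intersect $B$ with the box of radius $12n^6\lambda$ about that base. By Lemma 3.5 it suffices to solve this instance, so we may assume that $B$ is a polytope.

We maintain a preorder on $V$ such that $w\succeq v$ implies $p^*(w)\ge p^*(v)$ for all optimal prices $p^*$. Initially it has no nontrivial relations. Let $\mathcal K$ be its partition into equivalence classes, and write $[v]$ for the class of $v$.

The *current instance* has an extra directed cycle through each class, with cost zero and bounds $[0,\infty)$. In the dual, these arcs force prices to be constant on classes, so the set of optimal prices is unchanged. In the current instance, any base with the same class sums as an optimal base is itself optimal. Estimate, Refine and $\Delta$ below refer to this instance.

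The *order polytope* is

$$\Omega=\{q\in[0,1]^{\mathcal K}\mid q([w])\ge q([v])\text{ whenever }w\succeq v\}.$$

Its volume is $E/|\mathcal K|!$, where $E$ is the number of linear extensions of the order on the classes [22]. It contains a ball of radius $n^{-O(1)}$, so Theorem 2.2 applies.

> **Repeat:**
>
> 1. Find a center $q$ of $\Omega$, and list the classes in nonincreasing order of $q$. Let $y$ be the greedy base of an order of $V$ that follows this list.
> 2. Run Estimate$(y)$. If $\lambda=0$, stop with its prices $p$.
> 3. Let $y'$ be the base returned by Refine$(y)$.
> 4. Find $v,w$ with $[v]$ listed before $[w]$ and $\sigma(y',v,w)>\lambda/n^5$. Add $w\succeq v$ and close transitively.

*Figure 3: Finding optimal prices.*

**Lemma 6.1** *The pair in Step 4 exists, and the new relation holds for all optimal prices.*

*Proof.* Let $x^*$ be an optimal base with $\|y'-x^*\|_1\le\lambda/n^5$. If $\sigma(y',v,w)>\lambda/n^5$, then $\sigma(x^*,v,w)>0$. Since $x^*$ is $p^*$-maximum for every optimal $p^*$, we get $p^*(w)\ge p^*(v)$.

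Suppose that no suitable pair exists. By (1), every union $L$ of initial classes satisfies

$$0\le s_{x^*}(L)\le(n^2/4+1)\lambda/n^5\le\lambda/(2n^3).$$

These sets are tight at $y$, so $\|y-x^*\|_{\mathcal K}\le\lambda/(2n^2)$. Lemma 3.4 gives a base within $\lambda/(2n)$ of $y$ that has the class sums of $x^*$. That base is optimal, which contradicts $\Delta(y)\ge\lambda$. ∎

**Lemma 6.2** *The algorithm of Figure 3 stops after $O(n\log n)$ iterations.*

*Proof.* Suppose that the new relation merges no classes. The halfspace $\{q'\mid q'([v])\ge q'([w])\}$ contains the center $q$, and the new order polytope meets it in a set of volume zero. So the new value of $E$ is at most $2/3$ of the old one.

Otherwise the classes between $[v]$ and $[w]$ merge into one, which happens at most $n-1$ times. Take a linear extension of the new order and replace the merged class by a fixed linear extension of its old classes. This gives a linear extension of the old order, and the map is injective. So $E$ does not increase.

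Initially $E=n!$, and always $E\ge1$. The bound follows. ∎

**Theorem 6.3** *Let all data be rational, and let one base be given. With probability at least $1-1/n$, the algorithm calls the oracle only at bases and finds a minimum cost submodular flow or correctly reports that none exists. It uses $O(n^3\log^7n)$ calls and $n^{O(1)}$ other operations on numbers of polynomial size.*

*Proof.* By Theorem 5.5 and Lemma 6.2, we obtain optimal prices $p$ within these bounds. Each iteration starts from a vertex of $B$, so numbers do not grow from one iteration to the next.

Remove the cycles through the classes, fix the arcs prescribed by ⟨a⟩, and replace $f$ by $f_p$. By Theorem 3.1 the resulting instance is feasible, and each of its submodular flows is optimal. The algorithm of Fujishige and Zhang [12, 16] finds one in strongly polynomial time with $O(n^3)$ calls, starting from the last base $y$. ∎

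A nonempty base polyhedron of a crossing submodular function is also that of a submodular function on a distributive lattice [10]. Our algorithms use only the polyhedron and its exchange capacities. Both theorems therefore extend to crossing functions when a base is given, with $U$ referring to the latter function.

## 7 A Lower Bound

**Theorem 7.1** *Let $n$ be even. Suppose that, on every instance with $C=U=1$ and with probability at least $2/3$, an algorithm makes at most $k$ calls, all at bases, and returns an optimal flow. Then $k\ge n^2/6-1$.*

*Proof.* Divide $V$ into halves $V_1$ and $V_2$. Take all arcs from $V_1$ to $V_2$, with bounds $[0,1]$ and cost $-1$. For $v\in V_1$ and $w\in V_2$, let $f_{vw}(X)$ be 1 if $v\in X$ and $w\notin X$, and 0 otherwise.

The base polytope of $f_{vw}$ is the segment from $0$ to $\chi_v-\chi_w$, and the given base is $0$. The unique optimal flow sends one unit along $(v,w)$. At $0$, the only nonzero exchange capacity is $\sigma(0,v,w)$.

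Fix the random bits, and run the algorithm for at most $k$ calls, answering each with zero. A call *names* $(v,w)$ if it asks for $\sigma(0,v,w)$ or is made at a nonzero base of $f_{vw}$. The output names $(v,w)$ if it is optimal for $f_{vw}$. At most $k+1$ pairs are named.

If $(v,w)$ is not named, the true run on $f_{vw}$ agrees with this run until it calls the oracle at a non-base, exceeds $k$ calls, or gives a wrong answer. So the algorithm succeeds on at most $k+1$ of the $n^2/4$ pairs. Averaging over the random bits gives $k+1\ge\frac23\cdot\frac{n^2}4$. ∎

For polynomially bounded $U$, Theorem 5.6 is thus within a factor $O(\log^6n)$ of the optimal number of calls. We leave open whether a strongly polynomial algorithm can also come close to $n^2$ calls, and whether the work outside the oracle can be reduced to a low-degree polynomial.
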